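# Near-Optimal Coherent Quantum LQG Controllers of Log-Squared Order: Semidefinite Synthesis and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many dynamic variables a controller needs in coherent quantum linear quadratic Gaussian (CQLQG) control. The controllers are linear, time-invariant and physically realizable, and may use any finite number of vacuum noise inputs. We show that the problem is equivalent to a one-parameter family of plant-sized linear matrix inequalities for a matrix-valued measure, whose rank accounts for the controller order. Suppose the plant is stabilizable and detectable, with $n$ variables and $p$ control inputs, and the cost has a nonsingular control weight and no invariant zeros on the imaginary axis. Then a controller of order $O((n+p)\ln^2(1/\varepsilon))$ comes within $\varepsilon$ of the infimum of the cost over all orders, as $\varepsilon\to0$. This controller and a certificate of its accuracy are obtained from semidefinite programs of size polynomial in the plant dimensions and $\ln(1/\varepsilon)$. The order bound is sharp in the worst case up to an absolute factor: for every even $n$, an array of optical cavities with $p=n$ requires order $\Omega(n\ln^2(1/\varepsilon))$.

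## 1 Introduction

In coherent feedback, a quantum plant is regulated by a second quantum system, and the fields which connect them are never measured. When both are open harmonic oscillators, their state-space matrices obey quadratic physical realizability (PR) conditions [5]. These conditions tie the gains of a controller to the quantum noise which it injects into the loop.

The CQLQG problem of minimizing a mean square cost over such controllers was posed by Nurdin, James and Petersen [7], who treated it through rank-constrained matrix inequalities. Necessary conditions of optimality were derived in [11], and in [12] for controllers with a Luenberger structure. A linear fractional approach was developed in [8]. Sichani, Vladimirov and Petersen [9] designed a gradient descent for finding local minima and analysed the invariance of the problem under symplectic changes of controller coordinates. These methods do not provide global optimality, in contrast to the semidefinite program available for a measurement-based problem [13]. Moreover, [9] gives the controller the same order as the plant, by analogy with classical LQG theory. Classically, this is a theorem. In the quantum case, it leaves open what can be gained by a larger controller and how large that controller has to be.

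We answer both questions, with the number of vacuum inputs of the controller left free. Let $\mathcal E_N$ be the infimum of the cost over stabilizing PR controllers of order at most $N$, and let $\mathcal E_\infty:=\inf_N\mathcal E_N$. Under the standard assumptions (A1), (A2) of Section 4,
$$\mathcal E_N-\mathcal E_\infty\leqslant C_1\exp\Big(-\tfrac13\sqrt{N/(n+p)}\Big),\qquad N\geqslant n,$$
and controllers achieving this rate are found by semidefinite programming (Theorem 9). For every even $n$, there is a problem satisfying these assumptions, with $p=n$, for which
$$\mathcal E_N-\mathcal E_\infty\geqslant C_2\exp\big(-8\pi\sqrt{N/n}\big)$$
(Theorem 11). The positive constants $C_1,C_2$ depend on the problem but not on $N$. Thus the quantum counterpart of the classical order $n$ is $(n+p)\ln^2(1/\varepsilon)$.

The method starts from the symmetry emphasized in [9]. We replace the controller by a coordinate-free object, a matrix measure on the reciprocal symplectic eigenvalues of the closed-loop state. The cost is linear in this measure. The measures which come from controllers are characterized by a Lyapunov inequality and a family of Kalman filtering inequalities, indexed by a factor $z\in(-1,1)$ that scales all commutators. Order reduction then becomes a quadrature problem.

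Several ingredients have precedents. Controller matrices are eliminated by the projection lemma, as in [4,10]. The use of the whole family of inequalities has static analogues in the interpolation of Hilbert couples [1] and in the criterion of Yamaguchi and Tajima [14], who characterize convertibility of Gaussian shift models by a one-parameter family of quantum Fisher information matrices. Quadrature was used to build small semidefinite programs in [3]. The lower bound adapts Newman's argument for rational approximation of $|x|$ [6].

Sections 2–4 fix the notation and the problem. Section 5 introduces the measure, and Section 6 eliminates the controller. Section 7 constructs the semidefinite program, whose accuracy is established in Section 8. Section 9 proves the lower bound, and Section 10 concludes. Appendices A and B contain auxiliary proofs.

## 2 Notation

The symbol $J$ stands for $I\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ of whichever even order fits. For real $z$, put $\Omega_z:=I+izJ$. This matrix is positive semi-definite for $|z|\leqslant1$, and $\Omega_z^{-1}=\Omega_{-z}/(1-z^2)$ for $|z|<1$. The operator norm is $\|\cdot\|$, and $|\cdot|$ is the Euclidean or Frobenius norm. The Hardy space $\mathcal H_2$ of the right half-plane has the norm $\|f\|_2^2:=\frac1{2\pi}\int|f(i\lambda)|^2\mathrm d\lambda$.

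We use the *projection lemma* [4,10] over $\mathbb C$: for a Hermitian matrix $\Psi$, there exists $K$ with $\Psi+U^*KV+V^*K^*U\prec0$ if and only if $\Psi$ is negative definite on both $\ker U$ and $\ker V$.

## 3 Quantum Plant and Controller

The plant has $n$ variables $x$, an $m$-dimensional vacuum noise $w$, a $p$-dimensional input field $\eta$ and an output field $y$, all of even dimension:
$$\mathrm dx=Ax\,\mathrm dt+B\,\mathrm dw+E\,\mathrm d\eta,\qquad \mathrm dy=Cx\,\mathrm dt+D\,\mathrm dw,\qquad D=[I\ \ 0].\tag{1}$$
Its matrices are real. It satisfies $[x,x^{\mathrm T}]=2i\Theta_1$ with a nonsingular real antisymmetric $\Theta_1$, and the PR conditions
$$A\Theta_1+\Theta_1A^{\mathrm T}+BJB^{\mathrm T}+EJE^{\mathrm T}=0,\qquad C\Theta_1+DJB^{\mathrm T}=0.\tag{2}$$

A controller of order $N$ has variables $\xi=(\xi_1,\dots,\xi_N)$ and real matrices $a,e,b_1,b_2,c$:
$$\mathrm d\xi=a\xi\,\mathrm dt+e\,\mathrm dy+b_1\mathrm d\omega_1+b_2\mathrm d\omega_2,\qquad \mathrm d\eta=c\xi\,\mathrm dt+\mathrm d\omega_1.\tag{3}$$
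Here $w,\omega_1,\omega_2$ are independent vacuum noises. This is the model of [9], except that $N$ and the even dimension of $\omega_2$ are not prescribed. The controller is PR if
$$a\Theta_2+\Theta_2a^{\mathrm T}+eJe^{\mathrm T}+b_1Jb_1^{\mathrm T}+b_2Jb_2^{\mathrm T}=0,\qquad b_1=\Theta_2c^{\mathrm T}J\tag{4}$$
for a nonsingular real antisymmetric $\Theta_2$, which a change of coordinates can make equal to $J$. If (4) holds with a possibly singular $\Theta_2$, we speak of a *generalized* controller. These serve only as a tool.

The closed-loop matrices are
$$\mathcal A:=\begin{bmatrix}A&Ec\\eC&a\end{bmatrix},\qquad \mathcal B_0:=\begin{bmatrix}B&E\\eD&b_1\end{bmatrix},\qquad \mathcal B:=\begin{bmatrix}B&E&0\\eD&b_1&b_2\end{bmatrix}.\tag{5}$$
By (2) and (4), the matrix $\Theta:=\operatorname{diag}(\Theta_1,\Theta_2)$ satisfies
$$\mathcal A\Theta+\Theta\mathcal A^{\mathrm T}+\mathcal BJ\mathcal B^{\mathrm T}=0.\tag{6}$$

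## 4 The CQLQG Control Problem with Variable Order

A controller is stabilizing if $\mathcal A$ is Hurwitz. In this case, let $P_0$ solve $\mathcal AP_0+P_0\mathcal A^{\mathrm T}+\mathcal B\mathcal B^{\mathrm T}=0$. The real steady-state covariance matrix of $(x,c\xi)$ is $\Pi:=VP_0V^{\mathrm T}$, where $V:=\operatorname{diag}(I_n,c)$. Its order is
$$\nu:=n+p.$$
For given real weights $F,G$, the cost is half the mean square of $Fx+Gc\xi$:
$$\mathcal E=\mathcal J(\Pi):=\tfrac12\operatorname{Tr}\big([F\ \ G]\,\Pi\,[F\ \ G]^{\mathrm T}\big).\tag{7}$$
The infima $\mathcal E_N$ and $\mathcal E_\infty$ are as in Section 1, with $\inf\emptyset=+\infty$. The following assumptions are imposed only where stated.

**(A1)** The pair $(A,E)$ is stabilizable and $(C,A)$ is detectable.

**(A2)** The matrix $G$ has full column rank, and so does $\begin{bmatrix}A-i\lambda I&E\\F&G\end{bmatrix}$ for every real $\lambda$.

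## 5 Spectral Measures of Closed-Loop States

A *covariance triple* $(P,\Theta_2,c)$ consists of a real $P\succ0$ of order $n+N$, a real antisymmetric, possibly singular, $\Theta_2$ of order $N$, and $c\in\mathbb R^{p\times N}$, such that $P+i\Theta\succcurlyeq0$. We associate with it
$$b_1:=\Theta_2c^{\mathrm T}J,\qquad S_z:=P+iz\Theta,$$
so that $S_z\succ0$ for $|z|<1$.

Write $P=RR^{\mathrm T}$ with a real square $R$. The Hermitian matrix $iR^{-1}\Theta R^{-\mathrm T}$ has spectrum in $[-1,1]$. Its spectral projections define the *spectral measure* of the triple on Borel sets $\Delta\subset[-1,1]$:
$$M(\Delta):=VR\,\mathbf 1_\Delta(iR^{-1}\Theta R^{-\mathrm T})\,R^{\mathrm T}V^{\mathrm T}.\tag{8}$$
It depends neither on the choice of $R$ nor on the controller coordinates.

Let $\mathfrak M$ be the convex set of finite measures on $[-1,1]$, with positive semi-definite Hermitian values of order $\nu$, such that
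$$M(-\Delta)=\overline{M(\Delta)},\qquad [I_n\ \ 0]\int\theta\,M(\mathrm d\theta)=[i\Theta_1\ \ 0].\tag{9}$$
Put $\operatorname{rank}M:=\sum_\theta\operatorname{rank}M(\{\theta\})$ if $M$ has finite support, and $\operatorname{rank}M:=\infty$ otherwise. Also, let
$$\Pi_M:=M([-1,1]),\qquad \Phi_M(z):=\int\frac{\theta^2}{1+z\theta}\,M(\mathrm d\theta),\quad |z|<1.\tag{10}$$

**Lemma 1** *The measure (8) belongs to $\mathfrak M$ and has rank at most $n+N$. With $T:=\operatorname{diag}(\Theta_1^{-1},J)$, it satisfies*
$$\Pi_M=VPV^{\mathrm T},\qquad [I_n\ \ 0]\,T^{\mathrm T}\Phi_M(z)T=\big[(S_z^{-1})_{11}\ \ \ (S_z^{-1})_{12}b_1\big].\tag{11}$$
*Conversely, every $M\in\mathfrak M$ of finite rank $k$ is the spectral measure of a triple with $N=k-n$.* □

**PROOF.** The argument of $\mathbf 1_\Delta$ in (8) is purely imaginary, which gives the symmetry in (9). The spectral theorem gives the rank bound and
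$$\Pi_M=VPV^{\mathrm T},\qquad \int\theta\,M(\mathrm d\theta)=iV\Theta V^{\mathrm T},\qquad \Phi_M(z)=V\Theta^{\mathrm T}S_z^{-1}\Theta V^{\mathrm T}.$$
Since $\Theta V^{\mathrm T}T=\operatorname{diag}(I,b_1)$, the first assertion follows.

Conversely, split $M$ into rank-one atoms $vv^{\mathrm T}$ at $0$, with $v$ real, and pairs of atoms $vv^*$ at $\theta>0$ and $\bar vv^{\mathrm T}$ at $-\theta$. Assign to an atom of the first kind the column $v$ and the $1\times1$ block $0$. Assign to a pair the columns $\sqrt2[\operatorname{Re}v\ \ \operatorname{Im}v]$ and the $2\times2$ block $-\theta J$. Collecting the columns into $V_0$ and the blocks into a block diagonal $\Theta_0$ of order $k$ gives $M(\Delta)=V_0\mathbf 1_\Delta(i\Theta_0)V_0^{\mathrm T}$.

Let $V_1$ and $V_2$ be the first $n$ and last $p$ rows of $V_0$. By (9), $V_1\Theta_0V_1^{\mathrm T}=\Theta_1$ and $V_1\Theta_0V_2^{\mathrm T}=0$. Choose $V_3$ so that the columns of $V_3^{\mathrm T}$ form a basis of $\ker(V_1\Theta_0)$. Then $V_2=cV_3$ for some $c$, and $R:=\begin{bmatrix}V_1\\V_3\end{bmatrix}$ is nonsingular because $\Theta_1$ is. The required triple is $(RR^{\mathrm T},V_3\Theta_0V_3^{\mathrm T},c)$. ■

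## 6 Elimination of the Controller Matrices

We introduce two affine maps which involve only the plant. The first is
$$\mathcal L(\Pi):=[A\ \ E]\,\Pi\,[I\ \ 0]^{\mathrm T}+[I\ \ 0]\,\Pi\,[A\ \ E]^{\mathrm T}+BB^{\mathrm T}+EE^{\mathrm T}.$$
For a Hermitian $\Phi$ of order $\nu$ and $|z|<1$, put $[Y\ \ Z]:=[I_n\ \ 0]T^{\mathrm T}\Phi T$. The second map takes $\Phi$ to the Hermitian form
$$\mathcal R_z(\Phi):\ (x,w,u)\mapsto 2\operatorname{Re}\,x^*\big(Y(Ax+Bw+Eu)+Zu\big)-w^*\Omega_z^{-1}w-u^*\Omega_z^{-1}u\tag{12}$$
on the subspace $\{(x,w,u)\in\mathbb C^{n+m+p}:Cx+Dw=0\}$. We identify this form with its matrix in a fixed orthonormal basis. The condition $\mathcal R_z(\Phi)\preccurlyeq0$ is a Riccati inequality of Kalman filtering, written for the inverse error covariance $Y$.

Given a covariance triple and a *complex* matrix $K:=[a\ \ e]$, define through (5)
$$\mathcal F_z(K):=\mathcal AS_z+S_z\mathcal A^*+\mathcal B_0\Omega_z\mathcal B_0^*.$$
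By (2) and $b_1J=-\Theta_2c^{\mathrm T}$, only the controller block depends on $z$:
$$\mathcal F_z(K)=\mathcal F_0(K)+iz\operatorname{diag}(0,\Xi),\qquad \Xi:=a\Theta_2+\Theta_2a^*+eJe^*+b_1Jb_1^{\mathrm T}.\tag{13}$$
The upper left block of $\mathcal F_z(K)$ is $\mathcal L(VPV^{\mathrm T})$.

**Lemma 2** *Fix a covariance triple with spectral measure $M$, and let $|z|<1$. There is a complex $K$ with $\mathcal F_z(K)\prec0$ if and only if*
$$\mathcal L(\Pi_M)\prec0,\qquad \mathcal R_z(\Phi_M(z))\prec0.\tag{14}$$
□

**PROOF.** For $X=(x,\xi)$ and $v=(w,u)$, consider the Hermitian form
$$2\operatorname{Re}\,X^*S_z^{-1}(\mathcal AX+\mathcal B_0v)-v^*\Omega_z^{-1}v.\tag{15}$$
Its maximum over $v$ is $X^*S_z^{-1}\mathcal F_z(K)S_z^{-1}X$. Hence it is negative definite exactly when $\mathcal F_z(K)\prec0$. The unknown enters (15) through the term
$$2\operatorname{Re}\,(S_z^{-1}X)_2^*\,K\begin{bmatrix}\xi\\Cx+Dw\end{bmatrix}.$$
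On the subspace $(S_z^{-1}X)_2=0$, negativity of (15) means that the upper left block of $\mathcal F_z$ is negative definite. On the subspace $\xi=0$, $Cx+Dw=0$, the form (15) equals (12) at $\Phi=\Phi_M(z)$, by (11). The projection lemma completes the proof. ■

**Lemma 3** *Let a stabilizing generalized controller have order $N$ and covariance matrix $\Pi$. For each $t>0$, there are $M_t\in\mathfrak M$ of rank at most $n+N$ and $\sigma_t>0$ such that*
$$\mathcal L(\Pi_{M_t})=-tI,\qquad \mathcal R_z(\Phi_{M_t}(z))\preccurlyeq-\sigma_tI\quad\text{for all }|z|<1.$$
*Moreover, $\Pi_{M_t}\to\Pi$ as $t\to0$.* □

**PROOF.** Let $P_t$ solve $\mathcal AP_t+P_t\mathcal A^{\mathrm T}+\mathcal B\mathcal B^{\mathrm T}+tI=0$. By (6), the matrix $S_z=P_t+iz\Theta$ solves
$$\mathcal AS_z+S_z\mathcal A^{\mathrm T}+\mathcal B\Omega_z\mathcal B^{\mathrm T}+tI=0.$$
Thus $S_z\succ0$ and $\mathcal F_z(K)\preccurlyeq-tI$ for $|z|\leqslant1$. Take the spectral measure $M_t$ of $(P_t,\Theta_2,c)$. The assertions about $\Pi_{M_t}$ follow from (11).

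For small $\alpha>0$, replacing $\Omega_z$ by $\Omega_z+\alpha I$ keeps $\mathcal F_z(K)$ negative definite. The correspondingly modified form (15) is continuous in $z\in[-1,1]$, and hence uniformly negative definite. It dominates the original form for $|z|<1$. Restriction to $\xi=0$, $Cx+Dw=0$ gives $\sigma_t$. ■

The converse is the central step. It assembles the complex matrices $K$ of Lemma 2, a different one for each $z$, into a single quantum controller.

**Lemma 4** *Let $N$ be even and $0<\rho<1$. Suppose $M\in\mathfrak M$ has rank at most $n+N$ and satisfies (14) for all $|z|\leqslant\rho$. Then there is a stabilizing PR controller of order at most $N$, with $\dim\omega_2\leqslant2N$, whose covariance matrix satisfies $\Pi\preccurlyeq\Pi_M/\rho$.* □

**PROOF.** Represent $M$ by a triple $(P,\Theta_2,c)$ using Lemma 1.

*Step 1: a common real $K$.* Let $\Sigma_z(K)$ be the Schur complement of the block $\mathcal L(\Pi_M)\prec0$ in $\mathcal F_z(K)$. Then $\mathcal F_z(K)\prec0$ if and only if $\Sigma_z(K)\prec0$. By (5) and (13),
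$$\Sigma_z(K)=[I\ \ K]\,W_z\,[I\ \ K]^*,\tag{16}$$
where $W_z$ is Hermitian, *affine* in $z$, and $\overline{W_z}=W_{-z}$. The part of (16) which is quadratic in $K$ is positive semi-definite, since $\Omega_z\succ0$ and $-\mathcal L(\Pi_M)^{-1}\succ0$. Hence $\Sigma_z$ is matrix convex. Lemma 2 provides $K_z$ with $\Sigma_z(K_z)\prec0$ for each $|z|\leqslant\rho$.

Suppose that no $K$ makes both $\Sigma_{\pm\rho}(K)$ negative definite. Then the open convex set
$$\{(H_+,H_-):\ H_\pm\succ\Sigma_{\pm\rho}(K)\text{ for some }K\}$$
does not contain the origin. Separation gives $Q_\pm\succcurlyeq0$, not both zero, such that
$$\operatorname{Tr}\big(Q_+\Sigma_\rho(K)+Q_-\Sigma_{-\rho}(K)\big)\geqslant0\quad\text{for all }K.\tag{17}$$
Two positive semi-definite matrices can be diagonalized by one congruence. Thus
$$Q_\pm=\sum_j\tfrac12(1\pm t_j)u_ju_j^*,\qquad |t_j|\leqslant1,$$
with linearly independent vectors $u_j$. Since $\Sigma_z$ is affine in $z$, the left-hand side of (17) equals $\sum_ju_j^*\Sigma_{\rho t_j}(K)u_j$. By (16), the $j$th term depends on $K$ only through the row $u_j^*K$. Linear independence allows us to choose $K$ with $u_j^*K=u_j^*K_{\rho t_j}$ for every $j$. All terms are then negative, contradicting (17).

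A common $K$ therefore exists. By conjugation, $\overline K$ is also a common solution, and by convexity so is $\operatorname{Re}K$. We obtain real $a,e$ with $\mathcal F_\rho\prec0$.

*Step 2: nonsingular commutators.* If the order of the triple is odd, append a decoupled variable with diagonal entries $-1$ in $a$ and $1$ in $P$, and zero entries elsewhere. Next, perturb $\Theta_2$ to a nonsingular antisymmetric matrix, keeping $b_1=\Theta_2c^{\mathrm T}J$. For a small perturbation, $\mathcal F_\rho\prec0$ persists. Neither (13) nor $VPV^{\mathrm T}=\Pi_M$ is affected, and the order is still at most $N$.

*Step 3: the noise gain.* Put $H:=-\mathcal F_0=-\operatorname{Re}\mathcal F_\rho\succ0$. Since $P\succ0$, the matrix $\mathcal A$ is Hurwitz. Let $H_0:=H_{22}-H_{21}H_{11}^{-1}H_{12}$. Taking a Schur complement in (13) gives $H_0/\rho-i\Xi\succ0$. Write this matrix as a sum of at most $N$ terms $v_jv_j^*$, and form $b_2$ from the column pairs $[\operatorname{Re}v_j\ \ -\operatorname{Im}v_j]$. Then
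$$b_2(I+iJ)b_2^{\mathrm T}=H_0/\rho-i\Xi.$$
The imaginary part is the first condition in (4). The real part, together with $H\succcurlyeq\operatorname{diag}(0,H_0)$, gives
$$\mathcal AP+P\mathcal A^{\mathrm T}+\rho\mathcal B\mathcal B^{\mathrm T}=-H+\operatorname{diag}(0,H_0)-(1-\rho)\mathcal B_0\mathcal B_0^{\mathrm T}\preccurlyeq0.$$
Hence $P_0\preccurlyeq P/\rho$, and so $\Pi\preccurlyeq\Pi_M/\rho$. ■

**Theorem 5** *For every PR plant (1), all weights $F,G$, and every even $N$,*
$$\mathcal E_N=\inf\big\{\mathcal J(\Pi_M):\ M\in\mathfrak M,\ \operatorname{rank}M\leqslant n+N,\ \text{(14) holds for all }|z|<1\big\}.$$
*Furthermore, every stabilizing generalized controller has cost at least $\mathcal E_\infty$.* □

**PROOF.** Both assertions follow from Lemma 3 with $t\to0$ and Lemma 4 with $\rho\to1$. ■

## 7 A Semidefinite Program on a Dyadic Partition

The rank bound is the only nonconvex constraint in Theorem 5. We control the rank by the following form of matrix Gaussian quadrature. The result is classical (see [2]), and a short proof is included in Appendix A.

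**Lemma 6** *(a) Hermitian matrices $m_0,\dots,m_{2q-1}$ of order $\nu$ are the power moments of a positive semi-definite matrix measure on $[-1,1]$ if and only if*
$$(m_{j+k}\pm m_{j+k+1})_{0\leqslant j,k<q}\succcurlyeq0.\tag{18}$$
*The measure can then be chosen of rank at most $q\nu$.*

*(b) A Hermitian matrix polynomial in $\tau$ of degree at most $2q-1$ is positive semi-definite on $[-1,1]$ if and only if it equals $\sum_\pm(1\pm\tau)\sum_{0\leqslant j,k<q}\tau^{j+k}X^\pm_{jk}$ for some block matrices $X^\pm\succcurlyeq0$.* □

Fix an integer $h\geqslant1$ and put
$$\rho:=1-2^{-h},\qquad \delta:=2^{1-h},\qquad q:=2h+1.$$
The *inner intervals* are $\pm[1-2^{-j},1-2^{-j-1}]$ for $0\leqslant j<h$. They cover $[-\rho,\rho]$. The *end intervals* are $\pm[\rho,1]$.

Let $z$ lie in an inner interval with centre $z_0$ and half-length $r_z$. Let $\theta$ lie in any of the intervals, with centre $\theta_0$ and half-length $r_\theta$. An inner interval has its centre three half-lengths away from $\{\pm1\}$, and no interval is shorter than an end interval. Therefore
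$$c_0:=1+z_0\theta_0\geqslant3\max(r_z,r_\theta)\geqslant3\cdot2^{-h-1},\qquad |z_0\theta_0-z\theta|\leqslant r_z+r_\theta\leqslant\tfrac23c_0.$$
Summing the tail of a geometric series gives
$$\bigg|\frac{\theta^2}{1+z\theta}-\frac{\theta^2}{c_0}\sum_{l=0}^{4h-1}\Big(\frac{z_0\theta_0-z\theta}{c_0}\Big)^l\bigg|\leqslant2^{h+1}\Big(\frac23\Big)^{4h}\leqslant\delta.\tag{19}$$
The polynomial in (19) has degree at most $2q-1$ in $\theta$ and $2q-3$ in $z$.

A measure with the symmetry in (9) is a sum of $h+1$ measures on the nonnegative intervals and their conjugate reflections. As decision variables, take the moments of degree at most $2q-1$ of these $h+1$ pieces, with each interval rescaled to $[-1,1]$. The matrices $\Pi=\Pi_M$ and $\int\theta M(\mathrm d\theta)$ are real-linear functions of these variables. So is the matrix $\widehat\Phi(z)$ obtained, on each inner interval, by substituting the polynomials (19) for the kernel in (10). For every $M$ with the given moments, $\|\Phi_M(z)-\widehat\Phi(z)\|\leqslant\delta\operatorname{Tr}\Pi$. Consequently,
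$$\|\mathcal R_z(\Phi_M(z))-\mathcal R_z(\widehat\Phi(z))\|\leqslant\beta\delta\operatorname{Tr}\Pi,\qquad \beta:=2\|T\|^2\left\|\begin{bmatrix}A&B&E\\0&0&I\end{bmatrix}\right\|.\tag{20}$$

The program $(\mathrm P_h)$ minimizes $\mathcal J(\Pi)$ subject to (18) for each piece, the second condition in (9), and
$$\mathcal L(\Pi)=0,\qquad \mathcal R_z(\widehat\Phi(z))\preccurlyeq\beta\delta(\operatorname{Tr}\Pi)I\quad\text{on each inner interval}.\tag{21}$$
After multiplication by $1-z^2$, the inequality in (21) is polynomial in $z$ of degree at most $2q-1$. By Lemma 6(b), $(\mathrm P_h)$ is a finite semidefinite program with $O(h)$ blocks of order $O(h(n+m+p))$.

To recover a controller, we need one strictly feasible measure. Under (A1), there is a classical stabilizing observer-based controller $(a,e,c)$ of order $n$. Let $\Lambda:=\operatorname{diag}(1,-1,\dots,1,-1)$, so that $\Lambda J\Lambda=-J$. Then $\Theta_2=0$, $b_1=0$, $b_2=e\Lambda$ satisfy (4). Lemma 3 supplies $M_\circ\in\mathfrak M$ and $\sigma>0$ with
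$$\operatorname{rank}M_\circ\leqslant2n,\qquad \mathcal L(\Pi_{M_\circ})=-I,\qquad \mathcal R_z(\Phi_{M_\circ}(z))\preccurlyeq-\sigma I\quad(|z|<1).\tag{22}$$

**Lemma 7** *Assume (A1). Suppose a feasible point of $(\mathrm P_h)$ satisfies $t:=3\beta\delta\operatorname{Tr}\Pi/\sigma<1$. Then there is a stabilizing PR controller of order at most $4(h+1)^2\nu$ whose covariance matrix does not exceed $(\Pi+t\Pi_{M_\circ})/\rho$.* □

**PROOF.** Apply Lemma 6(a) to each piece and add the reflections. This gives $\widehat M\in\mathfrak M$ with the prescribed moments and rank at most $(2h+2)(2h+1)\nu$. By (20) and (21),
$$\mathcal R_z(\Phi_{\widehat M}(z))\preccurlyeq2\beta\delta(\operatorname{Tr}\Pi)I=\tfrac23t\sigma I,\qquad |z|\leqslant\rho.$$
Note that $t>0$ by (9). Since $\mathcal L$ and $\mathcal R_z$ are affine, (22) shows that $(1-t)\widehat M+tM_\circ$ satisfies (14) for $|z|\leqslant\rho$. Its rank is at most
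$$(2h+2)(2h+1)\nu+2n\leqslant n+4(h+1)^2\nu.$$
Now apply Lemma 4. ■

The recovery uses matrix factorizations and one further semidefinite feasibility problem, namely the negativity of (15) at $z=\rho$, which is affine in $(a,e)$.

## 8 Global Optimality and Convergence Rate

**Theorem 8** *Under (A1), for all weights $F,G$,*
$$\mathcal E_\infty=\inf\big\{\mathcal J(\Pi_M):\ M\in\mathfrak M,\ \ \mathcal L(\Pi_M)=0,\ \ \mathcal R_z(\Phi_M(z))\preccurlyeq0\text{ for all }|z|<1\big\}.\tag{23}$$
□

**PROOF.** For a stabilizing controller, the measures $M_t$ of Lemma 3 have bounded mass as $t\to0$, and hence a weak limit point $M$. The kernels in (9) and (10) are continuous in $\theta$. Thus $M$ is feasible in (23) and has the cost of the controller.

Conversely, by (20), the moments of any feasible $M$ form a feasible point of every $(\mathrm P_h)$, with $\Pi=\Pi_M$. Letting $h\to\infty$ in Lemma 7 gives $\mathcal E_\infty\leqslant\mathcal J(\Pi_M)$. ■

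**Theorem 9** *Assume (A1) and (A2). Then each $(\mathrm P_h)$ attains its minimum $v_h$. There are constants $C_0,h_0$, depending only on the plant and weights, such that, for $h\geqslant h_0$, any minimizer yields a stabilizing PR controller of order at most $4(h+1)^2(n+p)$ whose cost $\mathcal E$ satisfies*
$$v_h\leqslant\mathcal E_\infty\leqslant\mathcal E\leqslant v_h+C_02^{-h}.\tag{24}$$
*Consequently, with another such constant $C_1$,*
$$\mathcal E_N-\mathcal E_\infty\leqslant C_1\exp\Big(-\frac13\sqrt{\frac N{n+p}}\Big)\quad\text{for all }N\geqslant n.\tag{25}$$
□

**PROOF.** We first show that $\mathcal J$ has bounded sublevel sets on the set of real $\Pi\succcurlyeq0$ with $\mathcal L(\Pi)=0$. Otherwise, normalize an unbounded sequence by its trace and take a limit point. Factor this nonzero matrix as $\begin{bmatrix}X\\Z\end{bmatrix}\begin{bmatrix}X\\Z\end{bmatrix}^{\mathrm T}$, with a real factor of full column rank. Then
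$$FX+GZ=0,\qquad (AX+EZ)X^{\mathrm T}+X(AX+EZ)^{\mathrm T}=0.$$
As $G$ is injective, the first equation shows that $X$ is injective. The second then implies $AX+EZ=XW$ with a real antisymmetric $W$. An eigenvector $v$ of $W$ has an eigenvalue $i\lambda$, and the nonzero vector $(Xv,Zv)$ contradicts (A2).

By Lemma 6(a), all moments are bounded in terms of $\operatorname{Tr}\Pi$. Hence the minimum in $(\mathrm P_h)$ is attained. The proof of Theorem 8 gives $v_h\leqslant\mathcal E_\infty<\infty$, so $\operatorname{Tr}\Pi$ is bounded at the minimizers uniformly in $h$. Thus $t=O(2^{-h})$ in Lemma 7, and the resulting controller has
$$\mathcal E\leqslant\frac{v_h+t\mathcal J(\Pi_{M_\circ})}{1-2^{-h}}=v_h+O(2^{-h}).$$
This proves (24).

For large $N$, take $h=\lfloor\frac12\sqrt{N/\nu}\rfloor-1$ and use $\frac12\ln2>\frac13$. The remaining values $N\geqslant n$ are absorbed in $C_1$, because $\mathcal E_n<\infty$ by (22) and Lemma 4. ■

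In particular, order $9(n+p)\ln^2(1/\varepsilon)$ suffices for accuracy $\varepsilon$ once $\varepsilon$ is small, since $4/\ln^22<9$. The value $v_h$ also bounds the suboptimality of controllers found by other methods, including the gradient descent of [9].

## 9 A Matching Lower Bound for Optical Cavities

**Example 10** *For an even $n$, let all of the following matrices have order $n$:*
$$A=-2I,\quad B=\sqrt3I,\quad C=-\sqrt3I,\quad D=E=I,\quad \Theta_1=J,\quad F=-I,\quad G=I.$$
*The plant consists of $n/2$ identical two-sided cavities. The controller receives the field reflected from one side and drives the other. Conditions (2), (A1) and (A2) hold.*

**Theorem 11** *For Example 10, there is $C_2>0$, depending only on $n$, such that*
$$\mathcal E_N-\mathcal E_\infty\geqslant C_2\exp\big(-8\pi\sqrt{N/n}\big)\quad\text{for all }N.$$
*In particular, no finite order is optimal, and accuracy $\varepsilon$ requires order at least $(1-o(1))\frac{n}{64\pi^2}\ln^2(1/\varepsilon)$.* □

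**PROOF.** We show that near-optimality forces a rational spectral density to approximate a function with a corner.

*Step 1: constraints on the closed loop.* For a stabilizing generalized controller, put $\mathcal C:=[-I\ \ c]$ and $d:=[0\ \ I\ \ 0]$, partitioned according to $(w,\omega_1,\omega_2)$. Let
$$\Gamma(s):=d+\mathcal C(sI-\mathcal A)^{-1}\mathcal B.$$
From (4), $\mathcal C\Theta+dJ\mathcal B^{\mathrm T}=0$. From (6), the resolvent $Q:=(i\lambda I-\mathcal A)^{-1}$ satisfies $Q\mathcal BJ\mathcal B^{\mathrm T}Q^*=Q\Theta+\Theta Q^*$. Together these give $\Gamma J\Gamma^*=J$ on the imaginary axis. Also, the first block column of $\mathcal B$ equals $(I-\mathcal A)[I\ \ 0]^{\mathrm T}/\sqrt3$. Hence the first block of $\Gamma(1)$ is $-I/\sqrt3$.

Let $r:=n/2$ and $U:=I\otimes(1,-i)^{\mathrm T}/\sqrt2$, of whichever size fits, so that $iJ=UU^*-\bar UU^{\mathrm T}$. Put $\Gamma_+:=U^*\Gamma U$, $\Gamma_-:=U^*\Gamma\bar U$ and $d_+:=U^*dU$. Since $\Gamma$ has real coefficients,
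$$\Gamma_+\Gamma_+^*-\Gamma_-\Gamma_-^*=I_r\ \text{ on }i\mathbb R,\qquad \mathcal E=\|\Gamma_+-d_+\|_2^2+\|\Gamma_-\|_2^2.\tag{26}$$

*Step 2: completion of squares.* For a continuous even function $g\geqslant0$ with $g(\lambda)=O(\lambda^{-2})$, define
$$\mu(s):=\exp\Big(\frac1{2\pi}\int\frac{\ln(1+g(\lambda))}{s-i\lambda}\mathrm d\lambda\Big),\qquad \kappa:=\frac{2\mu(1)}{\sqrt3},\qquad X:=\Big[-\frac{\kappa}{s+1}I_r\ \ \ I_r\ \ \ 0\Big].\tag{27}$$
Then $\mu$ is bounded, $\mu-1\in\mathcal H_2$, $\mu(1)$ is real, and $|\mu|^2=1+g$ on the axis. Expanding the squares and using (26) gives the pointwise identity
$$\begin{aligned}|\Gamma_+-d_+|^2+|\Gamma_-|^2={}&(1-g)|\Gamma_-|^2+|\mu\Gamma_+-d_+|^2-r|\mu-1|^2\\&+2\operatorname{Re}\big((\mu-1)\operatorname{Tr}((\Gamma_+-d_+)d_+^{\mathrm T})\big).\end{aligned}$$
The last term integrates to zero, as it comes from a product of two $\mathcal H_2$ functions. The first block of $\mu\Gamma_+-X$ vanishes at $s=1$, so this function is orthogonal to $X-d_+$ in $\mathcal H_2$. Therefore
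$$\mathcal E=\frac1{2\pi}\int(1-g)|\Gamma_-|^2\mathrm d\lambda+\|\mu\Gamma_+-X\|_2^2+r\Big(\frac{\kappa^2}2-\|\mu-1\|_2^2\Big).\tag{28}$$

We choose
$$g(\lambda)=\min\Big(1,\frac{\kappa^2}{1+\lambda^2}\Big),\tag{29}$$
with $\kappa$ consistent with (27). Since $0\leqslant g\leqslant1$ implies $1\leqslant\mu(1)\leqslant\sqrt2$, the intermediate value theorem provides such a $\kappa\in[2/\sqrt3,\,2\sqrt2/\sqrt3]$. In particular, $\kappa>1$.

Denote the last term of (28), for this choice, by $\mathcal E_*$. Every controller has $\mathcal E\geqslant\mathcal E_*$. Appendix B constructs stabilizing generalized controllers whose costs tend to $\mathcal E_*$. By Theorem 5, $\mathcal E_\infty=\mathcal E_*$.

*Step 3: the corner.* Suppose a controller of order at most $N$ has $\mathcal E\leqslant\mathcal E_\infty+\varepsilon$, where $0<\varepsilon\leqslant1$. By (28) and $|\mu|\geqslant1$, we have $\|\Gamma_+-X/\mu\|_2\leqslant\sqrt\varepsilon$. On the axis,
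$$\frac{XX^*}{|\mu|^2}-I_r=\varphi(\lambda)I_r,\qquad \varphi(\lambda):=\frac12\max\Big(0,\frac{\kappa^2}{1+\lambda^2}-1\Big).$$
Let $\lambda_0:=\sqrt{\kappa^2-1}$ and $\alpha:=\lambda_0/(2\kappa^2)$. For $0\leqslant t\leqslant\lambda_0$,
$$\varphi(\lambda_0-t)\geqslant\alpha t,\qquad \varphi(\lambda_0+t)=0.$$
Put $R(t):=(\Gamma_-\Gamma_-^*)(i\lambda_0-it)\succcurlyeq0$ and $\Delta(t):=\|R(t)-\varphi(\lambda_0-t)I_r\|$. By (26) and the Cauchy–Schwarz inequality,
$$\int_{-\lambda_0}^{\lambda_0}\Delta(t)\,\mathrm dt\leqslant\varepsilon_1:=C_3\sqrt\varepsilon,\tag{30}$$
where $C_3$ depends only on $n$.

*Step 4: counting zeros and poles.* Put $t_1:=\sqrt{2\varepsilon_1/\alpha}$ and $L:=\ln(\lambda_0/t_1)$, and suppose $L>1$. Let
$$\mathcal T:=\{t\in[t_1,\lambda_0]:\ \Delta(t)+\Delta(-t)\leqslant\varepsilon_1/t\}.$$
By (30), the complement of $\mathcal T$ in $[t_1,\lambda_0]$ has measure at most $1$ with respect to $\mathrm dt/t$. For $t\in\mathcal T$,
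$$R(t)\succcurlyeq\tfrac12\alpha tI_r,\qquad 0\preccurlyeq R(-t)\preccurlyeq(\varepsilon_1/t)I_r.$$
Hence $f:=\det R$ is not identically zero, and
$$\int_{\mathcal T}\ln\frac{f(t)}{f(-t)}\frac{\mathrm dt}t\geqslant2r\int_{\mathcal T}\ln\frac t{t_1}\frac{\mathrm dt}t\geqslant r(L-1)^2.\tag{31}$$

On the other hand, $R$ has a state-space realization of order at most $2(n+N)$. Thus $f$ has at most $4(n+N)$ finite zeros and poles in total. For each of them, say $\zeta$,
$$\int_0^\infty\bigg|\ln\Big|\frac{t-\zeta}{t+\zeta}\Big|\bigg|\frac{\mathrm dt}t\leqslant\int_0^\infty\ln\frac{t+|\zeta|}{|t-|\zeta||}\,\frac{\mathrm dt}t\leqslant\frac{\pi^2}2.$$
The left-hand side of (31) is therefore at most $2\pi^2(n+N)$. This gives
$$L\leqslant1+2\pi\sqrt{1+N/n},$$
which also holds when $L\leqslant1$. Finally, $L$ differs from $\frac14\ln(1/\varepsilon)$ by a constant depending only on $n$. Hence $\ln(1/\varepsilon)\leqslant8\pi\sqrt{N/n}+\mathrm{const}$, as required. ■

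## 10 Conclusion

The CQLQG problem with an unrestricted number of vacuum inputs has been reduced to linear matrix inequalities for a spectral measure. Under (A1) and (A2), this gives globally $\varepsilon$-optimal controllers of order $O((n+p)\ln^2(1/\varepsilon))$ from semidefinite programs of polylogarithmic size in $1/\varepsilon$. An array of cavities shows that this order is necessary in the worst case.

The construction uses up to $2N$ auxiliary noise quadratures, and we have not determined the rate when their number is fixed in advance, as in [9]. The numerical conditioning and bit complexity of the programs have not been analysed.

## A Proof of Lemma 6

(a) Necessity follows from $1\pm\tau\geqslant0$ on $[-1,1]$. Conversely, assume (18) and factor $(m_{j+k})=R^*R$, where $R=[R_0\ \cdots\ R_{q-1}]$ has full row rank, at most $q\nu$. By (18), $(m_{j+k+1})=R^*HR$ for a Hermitian contraction $H$. For $k\leqslant q-2$, we have $R^*HR_k=R^*R_{k+1}$, and hence $HR_k=R_{k+1}$. Thus $m_l=R_0^*H^lR_0$ for $l\leqslant2q-1$. The measure $\Delta\mapsto R_0^*\mathbf 1_\Delta(H)R_0$ has the required moments and rank.

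(b) The polynomials of the stated form constitute a closed convex cone, because the integral of the trace over $[-1,1]$ bounds $\operatorname{Tr}X^\pm$ up to a constant. Its dual cone is described by (18). By (a), its bidual consists of the polynomials which are positive semi-definite on $[-1,1]$. ■

## B Controllers approaching the value $\mathcal E_*$ in Theorem 11

Write (29) as $g=\psi/(1+\lambda^2)$, where $\psi:=\min(1+\lambda^2,\kappa^2)$. By the Weierstrass theorem, $\psi$ is a uniform limit of positive polynomials $\psi_j$ in $1/(1+\lambda^2)$. Let $\mu_j,\kappa_j$ correspond to $g_j:=\psi_j/(1+\lambda^2)$ through (27). Then $\mu_j$ and $1/\mu_j$ are stable real rational functions equal to $1$ at infinity. Moreover, $\kappa_j\to\kappa$ and $\|\mu_j-\mu\|_2\to0$.

Choose $\alpha_j\to0$ with $\kappa_j^2+\alpha_j^2>\sup\psi_j$, and a stable real rational $\chi_j$ with $|\chi_j|^2=\kappa_j^2+\alpha_j^2-\psi_j$ on the axis. Put
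$$(\gamma_1,\gamma_2,\gamma_3,\gamma_4):=\frac{(-\kappa_j,\ s+1,\ \alpha_j,\ \chi_j)}{(s+1)\mu_j}.$$
Then $\gamma_1(1)=-1/\sqrt3$, and on the axis
$$|\gamma_1|^2+|\gamma_2|^2+|\gamma_3|^2-|\gamma_4|^2=1.\tag{B1}$$
We will construct a stabilizing generalized controller with $\Gamma=[\gamma_1I\ \ \gamma_2I\ \ \gamma_3I\ \ \gamma_4\Lambda]$. By (28), applied with $g_j$, its cost is
$$r\Big(\frac1{2\pi}\int(1-g_j)|\gamma_4|^2\mathrm d\lambda+\frac{\alpha_j^2+\kappa_j^2}2-\|\mu_j-1\|_2^2\Big).$$
This tends to $\mathcal E_*$ by dominated convergence, since $|\gamma_4|^2\to\varphi$ and $(1-g)\varphi=0$.

*Construction.* Define
$$k:=\frac{(s+2)^2}{s^2-1}\Big(\gamma_1+\frac{\sqrt3}{s+2}\Big),\qquad k_0:=\frac{\sqrt3\,k}{s+2},\qquad W:=\frac{s+2}{s+1}[\gamma_2I\ \ \gamma_3I\ \ \gamma_4\Lambda].$$
These functions are stable, as the pole at $s=1$ cancels. The functions $k,k_0$ are strictly proper, and $W(\infty)=d_0:=[I\ \ 0\ \ 0]$. Take a minimal real realization
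$$[k_0I\ \ \ kI\ \ \ W-d_0]=c(sI-a_0)^{-1}[\ell\ \ e\ \ b_0],$$
and put $a:=a_0+\ell c$ and $[b_1\ \ b_2]:=b_0+\ell d_0$. In transfer function notation, this controller is $\eta=k_0\eta+ky+W\omega$, with $\omega=(\omega_1,\omega_2)$. The plant maps $(w,\eta)$ to $(\eta-x,y)$ by
$$\frac1{s+2}\begin{bmatrix}-\sqrt3&s+1\\s-1&-\sqrt3\end{bmatrix}\otimes I.\tag{B2}$$
Closing the loop gives $\eta=k\frac{s-1}{s+2}w+W\omega$, so that $\eta-x$ has the required transfer function $\Gamma$.

*Stability.* Suppose $\mathcal A(x,\xi)=s(x,\xi)$ with $\operatorname{Re}s\geqslant0$. Put $\eta:=c\xi$ and $y:=Cx$. Then $x=\eta/(s+2)$ and $\xi=(sI-a_0)^{-1}(\ell\eta+ey)$. Hence $\eta=k_0\eta+ky=0$, and so $x=0$ and $\xi=0$. Thus $\mathcal A$ is Hurwitz.

*Conditions (4).* The matrix (B2) is unitary on the axis. Applying its scalar part to $(1,k\frac{s-1}{s+2})$ gives
$$1-|\gamma_1|^2=\Big|\frac{s+1}{s+2}\Big|^2\big(|1-k_0|^2-|k|^2\big).$$
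Together with (B1), this yields
$$|k|^2J+WJW^*-|1-k_0|^2J=0.\tag{B3}$$
Let the antisymmetric matrix $\Theta_2$ solve
$$a_0\Theta_2+\Theta_2a_0^{\mathrm T}+eJe^{\mathrm T}+b_0Jb_0^{\mathrm T}-\ell J\ell^{\mathrm T}=0.$$
The resolvent identity used in Step 1 of the proof of Theorem 11 shows that the stable strictly proper part of (B3) is $c(sI-a_0)^{-1}\Upsilon$, where
$$\Upsilon:=\Theta_2c^{\mathrm T}+b_0Jd_0^{\mathrm T}+\ell J=\Theta_2c^{\mathrm T}+b_1J.$$
Observability implies $\Upsilon=0$, which is the second condition in (4). The left-hand side of the first condition equals $\Upsilon\ell^{\mathrm T}-\ell\Upsilon^{\mathrm T}$, and so it vanishes as well. ■
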